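\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{\bf On learning and detecting monotone hysteresis in double autoregressive time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Buffered time series models describe hysteresis by one buffer zone. We study the double autoregressive model whose coefficients are arbitrary monotone, rate-independent functionals of the past signal, with memory erased whenever the signal leaves a known interval. These functionals are exactly the monotone combinations of buffered regime indicators. For bounded coefficients, variance coefficients bounded away from zero, and sub-Gaussian innovations with a regular density, we prove that the minimax risk for the conditional mean and variance is
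\[
\exp\Big\{-\sqrt{2\log n\,\big(\log\log n-\log\log\log n+O(1)\big)}\Big\}.
\]
Stationarity is not needed, and the Gaussian quasi-maximum likelihood estimator attains this rate without tuning. The slow rate is caused by interaction between buffers. If they enter additively, as in the Preisach model, the minimax risk has exact order $n^{-2/3}\log n$, against $n^{-2/3}$ without memory. Detection is much easier than estimation. If second moments are bounded and the coefficients of the signal lag itself carry no memory, the smallest detectable area of the hysteresis loops has exact order $n^{-1/2}$, under a null hypothesis that allows arbitrary monotone transition functions.
\end{abstract}
{\it Some key words:} Buffered threshold model; Double autoregressive model; Minimax rate; Preisach model; Return-point memory.

\section{Introduction}
Think of a firm that starts exporting when the exchange rate rises above one level and stops only when it falls below a lower one. Between the two levels its behaviour depends on the past. A market contains many such firms, each with its own pair of levels, and the entry of some may encourage others to follow. The market as a whole then has no single buffer zone. It keeps only the qualitative features of one: an extreme rate erases the past, the speed of a movement does not matter, and a higher path of rates never leads to lower exports. We ask how much can be learned from a time series when these three features are all that is known.

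Li et al.\ (2015) introduced the autoregressive model with one buffer zone. The mechanism was carried over to GARCH models by Lo et al.\ (2016) and Zhu et al.\ (2017). Liu (2018) proposed the buffered double autoregressive (BDAR) model, derived the limit theory of its quasi-maximum likelihood estimator (QMLE) under stationarity, and interpreted the buffer fitted to the Hang Seng Index as the hesitation of investors. Zhu et al.\ (2014) tested a linear autoregression against a buffered one. In all of this work the form of the memory is known up to two thresholds, so that in effect all investors share one buffer.

Populations of buffers are classical in other fields. Their averages form the model of Preisach (1935); see Mayergoyz (1991), Brokate and Sprekels (1996) and, for economics, Cross (1993). Rachinskii and Ruderman (2016) proved convergence of an identification algorithm for a discretized Preisach model with random input. For interacting units, Sethna et al.\ (1993) showed that monotonicity and rate independence make a system forget everything except a nested list of turning points. Frydrych (2026) studies this list as a sufficient statistic. We know of no minimax theory for this general class, even with independent inputs. The closest statistical results concern regression on a fixed number of covariates, under monotonicity (Han et al., 2019) or entire monotonicity (Fang et al., 2021). Here the number of relevant turning points is random and unbounded, and the series generates its own covariates.

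In this paper we let every coefficient of a double autoregression be an unknown functional with the three features above. Under Assumptions 1 and 2, which bound the coefficients and restrict the innovation law, we find the minimax risk. It equals $\exp\{-(1+o(1))\sqrt{2\log n\log\log n}\}$, and we also obtain the next term of the exponent. General monotone hysteresis can therefore be learned uniformly, but by no method at a polynomial rate. The constant in the exponent does not depend on the order, the delay or the innovation law. If only a bounded number of buffers interact at a time, memory costs just a power of $\log n$. Finally, under the additional Assumption 3, hysteresis can be detected at the parametric rate without knowing its form.

Section 2 defines the model and relates it to buffered switching. Section 3 gives the estimators, the minimax rates and the test. The study is theoretical, and all proofs are in the Appendix.

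\section{Hysteretic double autoregressive models}
Fix an order $p\ge1$, a delay $d\ge1$ and an interval $[a,b]$. Rescale and clip the signal by
\[
x(y)=\min\big[1,\max\{0,(y-a)/(b-a)\}\big].
\]
A \emph{word} is a finite sequence of letters in $[0,1]$ whose first letter is $0$ or $1$. We start the series from $y_t=a$ for $t\le0$. The history available at time $t$ is the word $W_t=(x(y_{-d}),\dots,x(y_{t-d}))$.

Let $\cM$ be the class of Borel maps $w$ from words to $[0,1]$ with the following properties.
\begin{itemize}
\item[(H1)] \emph{Saturation.} Deleting everything before a letter equal to $0$ or $1$ does not change $w$.
\item[(H2)] \emph{Rate independence.} Repeating a letter, or deleting a letter that lies weakly between its two neighbours, does not change $w$.
\item[(H3)] \emph{Monotonicity.} If $W$ and $W'$ have the same length and $W\le W'$ letter by letter, then $w(W)\le w(W')$.
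\end{itemize}
The hysteretic double autoregressive model is
\begin{equation}\label{model}
y_t=\mu_t+\varepsilon_t\sqrt{h_t},\qquad
\mu_t=\phi_0(W_t)+\sum_{i=1}^p\phi_i(W_t)y_{t-i},\qquad
h_t=\alpha_0(W_t)+\sum_{i=1}^p\alpha_i(W_t)y_{t-i}^2 .
\end{equation}
Each coordinate of $\lambda=(\phi_0,\dots,\phi_p,\alpha_0,\dots,\alpha_p)$ has the form $\beta_0+(\beta_1-\beta_0)w$, with its own constants $\beta_0,\beta_1$ and its own $w\in\cM$. A coefficient may thus increase or decrease with the signal.

For $0\le u\le v<1$ define the \emph{relay}
\[
S_{u,v}(W)=1\{\text{the last letter of $W$ outside $(u,v]$ exceeds $v$}\}.
\]
It belongs to $\cM$. In the notation of Liu (2018), $S_{u,v}(W_t)=1-R_t$, where the buffer $(r_L,r_U]$ corresponds to $(u,v]$. The BDAR model is the case in which all coefficients use the same relay. The first theorem shows that relays generate the whole class.

\begin{thm}\label{t1}
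A Borel map $w$ from words to $[0,1]$ belongs to $\cM$ if and only if $w(W)\le w(W')$ whenever $S_{u,v}(W)\le S_{u,v}(W')$ for all $0\le u\le v<1$.
\end{thm}

This is an order-theoretic form of the return-point memory theorem of Sethna et al.\ (1993). Its proof uses their argument and the classical memory curve of the Preisach model.

We compare $\cM$ with two kinds of subclass. The \emph{memoryless} class $\cT$ consists of the nondecreasing functions of the last letter. It covers the threshold model of Li et al.\ (2016) and smooth transitions within $[a,b]$. For $q\ge1$, the class $\cP_q$ consists of the mixtures
\[
w=\int S_{u_1,v_1}\cdots S_{u_q,v_q}\,d\Pi(u_1,v_1,\dots,u_q,v_q),
\]
where $\Pi$ is any probability measure. Thus $\cP_1$ is the Preisach class of non-interacting buffers, and $\cP_q$ lets $q$ buffers interact at a time.

\section{Inference for the hysteretic model}
\subsection{Estimation procedure}
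Fix $B\ge2p$ and let $\mathcal K=[-B,B]^{p+1}\times[1/B,B]^{p+1}$. For $\cW\subset\cM$, let $\Lambda(\cW)$ be the set of $\lambda$ for which each $w$ lies in $\cW$ and each pair $\beta_0,\beta_1$ lies in the corresponding factor of $\mathcal K$. For a map $g$ from words to $\mathcal K$, define $\mu_t(g)$ and $h_t(g)$ by putting $g$ in place of $\lambda$ in \eqref{model}, and set
\[
l_t(g)=\log h_t(g)+\frac{\{y_t-\mu_t(g)\}^2}{h_t(g)} .
\]
A QMLE is any measurable choice of $\hat\lambda\in\Lambda(\cM)$ for which $\sum_{t=1}^nl_t(\hat\lambda)$ is within $1$ of the infimum over $\Lambda(\cM)$. It involves no bandwidth, penalty or truncation of the past.

For forecasting we use exponential weights, in the spirit of Yang and Barron (1999). Given a finite set $G$ of maps $g$, a prior $\pi$ on $G$ and a small constant $\eta>0$, put
\begin{equation}\label{forecast}
(\hat\mu_t,\hat h_t)=\sum_{g\in G}\pi_t(g)\big(\mu_t(g),h_t(g)\big),\qquad
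\pi_t(g)\propto\pi(g)\exp\Big\{-\eta\sum_{s=1}^{t-1}l_s(g)\Big\}.
\end{equation}
The sets $G$ are constructed in the Appendix.

Errors are measured on the scale of the current volatility:
\[
\Delta_t=\frac{(\hat\mu_t-\mu_t)^2}{h_t}+\Big(\frac{\hat h_t}{h_t}-1\Big)^2,\qquad
\cR_n(\cW)=\inf_{(\hat\mu_t,\hat h_t)_{t\le n}}\ \sup_{\lambda\in\Lambda(\cW)}\frac1n\sum_{t=1}^nE_\lambda\Delta_t .
\]
The infimum may be taken over \emph{fits}, which use $y_1,\dots,y_n$, or over \emph{forecasts}, which use only $y_1,\dots,y_{t-1}$ at time $t$. Every statement about $\cR_n$ below holds for both.

\subsection{Asymptotic results}
\noindent\textbf{Assumption 1.} The $\varepsilon_t$ are i.i.d.\ with mean zero, variance one and a fixed bounded, continuous, positive density $f$. For some $c,C>0$, we have $E\exp(c\varepsilon_t^2)<\infty$ and $\int f(z)\log\{f(z)/f(z+s)\}\,dz\le Cs^2$ for $|s|\le1$.

\medskip\noindent\textbf{Assumption 2.} The constants $p,d,a,b,B$ are known, and $\lambda\in\Lambda(\cM)$.

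\medskip\noindent The normal law satisfies Assumption 1. The last inequality in that assumption is used only for lower bounds. The parameter space contains explosive models as well as stable ones. Put
\[
L=\log n,\qquad \ell=\log L-\log\log L,\qquad \psi_n=\sqrt{2L\ell},\qquad k_n=\sqrt{2L/\ell}.
\]
The following is the main result.

\begin{thm}\label{t2}
Under Assumptions 1 and 2,
\[
\cR_n(\cM)=\exp\{-\psi_n+O(k_n)\}.
\]
The upper bound is attained by the fitted values of any QMLE. It is also attained by a forecast \eqref{forecast} that takes a number of operations polynomial in $n$.
\end{thm}

Since $k_n=\psi_n/\ell$, this is the formula in the abstract. The rate has a simple source. A stable series remembers $k$ turning points with probability about $1/k!$, and a monotone function of $k$ variables can be estimated with risk about $n^{-1/k}$. The product is largest near $k=k_n$. The lower bound already holds for two-regime models with bounded second moments, in which only the intercept switches and the regime is a monotone function of $n^{o(1)}$ buffered indicators. The result is asymptotic, and we do not track the constant in $O(k_n)$.

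\begin{thm}\label{t3}
Under Assumptions 1 and 2,
\[
\cR_n(\cT)\asymp n^{-2/3},\qquad \cR_n(\cP_1)\asymp n^{-2/3}\log n,
\]
and $\cR_n(\cP_q)=O\{n^{-2/3}(\log n)^{(4q-1)/3}\}$ for each fixed $q$.
\end{thm}

The first rate is that of isotonic regression. The second is the rate that Fang et al.\ (2021) obtain for entirely monotone regression on a two-dimensional lattice. Like theirs, it rests on the entropy theorem of Blei et al.\ (2007). Members of $\cP_1$ also depend on unboundedly many turning points, so the length of the memory alone does not explain Theorem \ref{t2}.

\subsection{Model selection}
The class need not be known for forecasting. Averaging the priors for $\cT,\cP_1,\dots,\cP_q$ and $\cM$ gives one forecast that attains all of their upper bounds, by Lemma \ref{weights} below.

It remains to decide whether there is any hysteresis. By (H1)--(H3), if $w\in\cM$ and $W$ ends in the letter $x$, then $w(0,x)\le w(W)\le w(1,x)$. The whole effect of the past on a coefficient $g$ is therefore enclosed by its \emph{major loop}, which has area
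\[
A(g)=\int_0^1|g(1,x)-g(0,x)|\,dx .
\]
In particular, $A(g)=0$ exactly when the earlier letters are irrelevant for almost every value of the last one. For a relay the area is the width of the buffer. Let $A(\lambda)$ be the sum of the areas of all $2p+2$ coefficients.

\medskip\noindent\textbf{Assumption 3.} (i) $\sup_tE_\lambda y_t^2\le B_2$ for a given $B_2\ge\max(4,a^2)$. (ii) If $d\le p$, then $\phi_d$ and $\alpha_d$ depend only on the last letter.

\medskip\noindent Part (i) holds for some $B_2$ if $(\sum_{i\ge1}\sup|\phi_i|)^2+\sum_{i\ge1}\sup\alpha_i<1$. Part (ii) is an identification condition. Inside $(a,b)$ the value $y_{t-d}$ is a function of $W_t$, so a loop in its coefficient could cancel a loop in the intercept.

\begin{thm}\label{t4}
Consider the models satisfying Assumptions 1--3, and let $0<\epsilon<1/2$. There are constants $c,C>0$ such that the following hold for all large $n$.

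(i) There is a test of $A(\lambda)=0$ against $A(\lambda)\ge Cn^{-1/2}$ whose two error probabilities are uniformly at most $\epsilon$.

(ii) No such test exists against $A(\lambda)\ge cn^{-1/2}$.
\end{thm}

The null hypothesis lets each coefficient be any monotone function of the clipped signal. The test therefore does not mistake a smooth transition, or several thresholds, for a buffer. Its tuning constants depend on $\epsilon$, $f$ and the constants in the assumptions.

\section{Appendix}
Let $\cF_t=\sigma(y_s:s\le t)$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, $t$, $\lambda$ or the integer $k$. Throughout, $n$ is large.

\subsection{Proof of Theorem 1}
Call two words \emph{equivalent} if every $w\in\cM$ takes the same value on them. Call a word $(z_{k+1},z_k,\dots,z_1)$ \emph{reduced} if $z_{k+1}\in\{0,1\}$, the other letters lie in $(0,1)$, and $z_j$ lies strictly between $z_{j+1}$ and $z_{j+2}$ for $1\le j<k$. The most recent letter is $z_1$. The next lemma is the argument of Sethna et al.\ (1993).

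\begin{lemma}\label{reduce}
If all letters of a segment lie weakly between its two end letters, then deleting its interior gives an equivalent word. Every word is equivalent to a reduced subsequence of the part that starts at its last letter in $\{0,1\}$.
\end{lemma}

\begin{proof}
Replace all interior letters by the smaller end letter, or all by the larger one. By (H2), both new words are equivalent to the shortened word. By (H3), their values enclose the original value. This proves the first claim.

Now apply (H1), and then delete repetitions and such interiors for as long as possible. The remaining word $(x_1,x_2,\dots)$ moves strictly up and down in turn, and only $x_1$ lies in $\{0,1\}$. Hence its second step, if there is one, is shorter than its first. Suppose that $i\ge2$ is the first index with $|x_{i+2}-x_{i+1}|\ge|x_{i+1}-x_i|$. Then $x_i$ and $x_{i+1}$ lie between $x_{i-1}$ and $x_{i+2}$ and could be deleted. So the steps strictly decrease in length, and the word is reduced.
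\end{proof}

The condition in Theorem \ref{t1} implies (H1)--(H3), because every relay satisfies them.

For the converse, take a reduced word $z$ and put $z_{k+2}=1-z_{k+1}$. Let $I_0=\{z_1\}$, and let $I_j$ be the closed interval with endpoints $z_j,z_{j+1}$. Then $I_0\subset\dots\subset I_{k+1}=[0,1]$ strictly, and $I_{j-1}$ and $I_j$ share the endpoint $z_j$. By moving the other endpoint, interpolate to a nested family $[m(s),m(s)+s]$, $0\le s\le1$. For any list $1=s_1>\dots>s_r=0$ containing the lengths of all the $I_j$, form the word
\begin{equation}\label{curve}
\big(m(s_1),\,m(s_1)+s_1,\ \dots,\ m(s_r),\,m(s_r)+s_r\big).
\end{equation}
The last occurrence of $z_j$ in it is in the pair of endpoints of $I_{j-1}$. All letters between the last occurrences of $z_{j+1}$ and $z_j$ lie in $I_j$. By (H1) and Lemma \ref{reduce}, the word \eqref{curve} is equivalent to $z$.

Any given $s$ can be included in the list. From that pair onwards, the letters of \eqref{curve} lie in $[m(s),m(s)+s]$ and include both endpoints. Hence $S_{u,u+s}(z)=1\{u<m(s)\}$. If $S_{u,v}(z)\le S_{u,v}(z')$ for all $(u,v)$, it follows that $m\le m'$, where $m'$ is the function belonging to $z'$. With a common list, the two words \eqref{curve} are then ordered letter by letter, and (H3) gives $w(z)\le w(z')$. \qed

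\subsection{Proof of Theorem 2: upper bound}
Let $Z_t$ be the reduced word obtained from $W_t$ by a fixed order of deletions. Let $D_k^\sigma\subset(0,1)^k$ be the set of $(z_1,\dots,z_k)$ for which $(\sigma,z_k,\dots,z_1)$ is reduced. It is the simplex on which the coordinates stand in one particular order, so its volume is $1/k!$. We regard $D_0^\sigma$ as a point of volume one. For a constant $C_0\ge1$, define a finite measure on reduced words by
\[
\nu=\sum_{k\ge0}\ \sum_{\sigma\in\{0,1\}}C_0^{k+1}\,\mathrm{Leb}|_{D_k^\sigma},
\]
and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

\begin{lemma}\label{density}
Let $E_{s,t}$ be the event that $y_r\notin(a,b)$ for some $s<r\le t-d$. For a suitable $C_0$ and all Borel sets $U$,
\[
P(Z_t\in U,\ E_{s,t}\mid\cF_s)\le\nu(U).
\]
In particular, $P(Z_t\in U)\le\nu(U)$.
\end{lemma}

\begin{proof}
We have $h_t\ge1/B$, and $f$ is bounded and positive. So, given the past, each letter has density at most $C$ on $(0,1)$ and falls in $(0,1)$ with probability at most some $\rho<1$.

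Let $U\subset D_k^\sigma$, and suppose that $j$ letters follow the last letter in $\{0,1\}$. On $E_{s,t}$ they all occur after time $s$. There are $\binom jk$ choices for the positions of the $k$ letters retained in $Z_t$. Write the joint density of the $j$ letters as a product of conditional densities. Bound the $k$ retained factors by $C$, and integrate the other letters over $(0,1)$ in reverse time order. The probability is at most
\[
\sum_{j\ge k}\binom jkC^k\rho^{j-k}\,\mathrm{Leb}(U)=\frac{C^k}{(1-\rho)^{k+1}}\,\mathrm{Leb}(U).
\]
For the last claim, take $s<-d$.
\end{proof}

Write $\Delta_t(g)$ for the loss of $(\mu_t(g),h_t(g))$, and put $\zeta_t(g)=l_t(g)-l_t(\lambda)$. All maps $g$ used below are functions of the reduced word.

\begin{lemma}\label{weights}
If $\eta$ is a sufficiently small constant, then
\begin{equation}\label{central}
E\{e^{-\eta\zeta_t(g)}\mid\cF_{t-1}\}\le1-c\eta\Delta_t(g),
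\end{equation}
and the forecast \eqref{forecast} satisfies
\[
\sum_{t=1}^nE\Delta_t\le C\min_{g\in G}\big\{n\|g-\lambda\|_\nu^2-\log\pi(g)\big\}.
\]
\end{lemma}

\begin{proof}
Put $r=h_t/h_t(g)\in[B^{-2},B^2]$ and $\delta=\{\mu_t-\mu_t(g)\}/\sqrt{h_t}$. Since $Bh_t\ge1+\sum_iy_{t-i}^2$, both are bounded Lipschitz functions of $g(Z_t)\in\mathcal K$, uniformly in the data. We have $\Delta_t(g)=\delta^2+(1/r-1)^2$ and
\begin{equation}\label{zeta}
\zeta_t(g)=(r-1-\log r+r\delta^2)+(r-1)(\varepsilon_t^2-1)+2r\delta\varepsilon_t .
\end{equation}
Hence
\[
E\{\zeta_t(g)\mid\cF_{t-1}\}\asymp\Delta_t(g)\le C|g-\lambda|^2(Z_t),\qquad
|\zeta_t(g)|\le C\Delta_t(g)^{1/2}(1+\varepsilon_t^2).
\]
The loss $\Delta_t(g)$ is bounded. So $e^{-z}\le1-z+z^2e^{|z|}$ and Assumption 1 give \eqref{central}.

The weights $\pi_t$ are unchanged if $l_s$ is replaced by $\zeta_s$. By telescoping, for each $g_0\in G$,
\[
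-\sum_{t=1}^n\log\sum_g\pi_t(g)e^{-\eta\zeta_t(g)}
=-\log\sum_g\pi(g)e^{-\eta\sum_t\zeta_t(g)}
\le\eta\sum_{t=1}^n\zeta_t(g_0)-\log\pi(g_0).
\]
By Jensen's inequality and \eqref{central}, the $t$th term on the left has conditional mean at least $c\eta\sum_g\pi_t(g)\Delta_t(g)$. This is at least $c\eta\Delta_t$, by convexity of the loss. Take expectations and apply Lemma \ref{density} on the right.
\end{proof}

\noindent\emph{Step 1: a partition of the reduced words.} For $1\le k\le3k_n$, let $m_k=\lfloor(ne^{-2\psi_n})^{1/k}\rfloor$. Since $L/k_n=\psi_n/2$, we have $m_k\ge k$. Cut $D_k^\sigma$ into \emph{cells} by the grid of half-open cubes of side $1/m_k$. Each of the two points $D_0^\sigma$ is a cell, and all words with $k>3k_n$ form one remainder cell. The number $N_n$ of cells is at most $Ck_nne^{-2\psi_n}$.

Group the grid cells of $D_k^\sigma$ into \emph{chains}, two cells being in the same chain if their index vectors differ by a multiple of $(1,\dots,1)$. The remainder cell is a chain by itself. Of two cells in a chain, every point of one lies below every point of the other. By (H3), the oscillations of any $w\in\cM$ satisfy
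\begin{equation}\label{osc}
\sum_{U\in\text{chain}}\operatorname{osc}_Uw\le1 .
\end{equation}
We claim that
\begin{equation}\label{chain}
b_n:=\sum_{\text{chains}}\ \max_{U\in\text{chain}}\nu(U)\le\exp(-\psi_n+Ck_n).
\end{equation}

The index vector of a nonempty cell is weakly ordered in the same way as the coordinates. Shifting its smallest entry to $1$ shows that $D_k^\sigma$ has at most
\[
\binom{m_k+k-2}{k-1}\le\frac{(2m_k)^{k-1}}{(k-1)!}
\]
chains. Each cell has measure at most $C_0^{k+1}m_k^{-k}$. So dimension $k$ contributes at most
\[
\exp\{Ck-k\log k-(L-2\psi_n)/k\}
\]
to $b_n$. Note that $\log k_n=\ell/2+O(1)$, $\psi_n=k_n\ell$ and $\ell=o(k_n)$. If $k\le k_n/3$, then $(L-2\psi_n)/k\ge3\psi_n/2-6\ell\ge\psi_n$. If $k_n/3\le k\le3k_n$, then
\[
k\log k+\frac{L-2\psi_n}{k}\ge\frac{k\ell}2+\frac Lk-Ck_n\ge\psi_n-Ck_n .
\]
The remainder cell has measure $\sum_{k>3k_n}2C_0^{k+1}/k!\le\exp(-3\psi_n/2+Ck_n)$. This proves \eqref{chain}.

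\medskip\noindent\emph{Step 2: the forecast.} Let $G$ be the set of maps that are constant on cells and take values in a grid of mesh $1/n$ in $\mathcal K$. Then $\log|G|\le CLN_n\le ne^{-\psi_n}$. Let $\lambda'\in\Lambda(\cM)$ be built from $w_1,\dots,w_{2p+2}$. There is $g[\lambda']\in G$ such that, on each cell $U$,
\begin{equation}\label{approx}
|g[\lambda']-\lambda'|\le C\Big(n^{-1}+\sum_i\operatorname{osc}_Uw_i\Big).
\end{equation}
The left side is bounded, so \eqref{osc} gives $\|g[\lambda]-\lambda\|_\nu^2\le C(b_n+1/n)$. Lemma \ref{weights} with the uniform prior now yields the upper bound. This prior and the quasi-likelihood both factorize over cells, so the forecast needs only $O(n^{2p+2})$ weights per cell.

\medskip\noindent\emph{Step 3: the QMLE.} Let $N(U)=\#\{1\le t\le n:Z_t\in U\}$, and let $T=d+\lceil CL\rceil$ with $C$ large. With probability $1-O(1/n)$, all the events $E_{t-T,t}$ with $t\le n$ occur and $\max_{t\le n}\varepsilon_t^2\le CL$.

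Let $\Sigma$ be the sum of $1\{Z_t\in U,\ E_{t-T,t}\}$ over one residue class of $t$ modulo $T$. Lemma \ref{density} gives $Ee^{\Sigma}\le e^{2n\nu(U)}$, so $\Sigma\le2n\nu(U)+3L$ except with probability $n^{-3}$. Take a union bound over cells and residue classes. With probability $1-O(1/n)$ we get $N(U)\le T\{2n\nu(U)+3L\}$ for every cell. On the intersection of these events, \eqref{osc}--\eqref{approx} give
\[
\Xi:=\sup_{\lambda'\in\Lambda(\cM)}\sum_{t=1}^n(1+\varepsilon_t^2)\,|g[\lambda']-\lambda'|(Z_t)
\le CL^2(nb_n+LN_n)\le n\exp(-\psi_n+Ck_n).
\]
By \eqref{central}, $\exp[\eta\sum_t\{c\Delta_t(g)-\zeta_t(g)\}]$ has mean at most one. A union bound shows that
\[
X=\max_{g\in G}\Big[\sum_{t=1}^n\{c\Delta_t(g)-\zeta_t(g)\}\Big]_+
\quad\text{satisfies}\quad EX\le\frac{1+\log|G|}{\eta}.
\]
By \eqref{zeta}, replacing $\hat\lambda$ by $g[\hat\lambda]$ changes $\sum_t\zeta_t$ and $\sum_t\Delta_t$ by at most $C\Xi$. Also $\sum_t\zeta_t(\hat\lambda)\le1$. Hence $\sum_t\Delta_t(\hat\lambda)\le C(1+X+\Xi)$. The exceptional event contributes $O(1)$ to the mean of this sum, because each term is bounded. This proves the upper bound for the QMLE. \qed

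\subsection{Proof of Theorem 2: lower bound}
Cut the times $1,\dots,n$ into $J=\lfloor n/T\rfloor$ consecutive blocks of a given length $T$, discarding any that are left over. Fix $Q\ge1+\max(|a|,|b|)$. Call a block \emph{calm} if the $p$ observations before it lie in $[-Q,Q]$. Let $\Omega$ be the event that at least half of the blocks are calm.

\begin{lemma}\label{blocks}
Suppose that $\sup_tEy_t^2\le B_2$.

(i) $P(\Omega^c)\le2pB_2/Q^2$.

(ii) Given the past, the observations in a calm block have joint density at least $c_Q^T$ on $[-Q,Q]^T$, where $c_Q>0$ does not depend on $T$ or $\lambda$.

(iii) Let $X_j\in[0,1]$ be determined by the end of block $j$. If its mean given the past of that block is at least $\theta$ whenever the block is calm, then $P(\sum_jX_j<J\theta/8,\ \Omega)\le e^{-J\theta/8}$.
\end{lemma}

\begin{proof}
Part (i) is Markov's inequality, applied twice. Part (ii) holds because $f$ is positive and continuous, while $\mu_t$, $h_t$ and $1/h_t$ are bounded when the lags lie in $[-Q,Q]$. For (iii), let $\bar X_j$ be the conditional mean. Since $e^{-z}\le1-z/2$ on $[0,1]$, the variable $\exp\sum_j(\bar X_j/2-X_j)$ has mean at most one. On $\Omega$ we have $\sum_j\bar X_j/2\ge J\theta/4$. Apply Markov's inequality.
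\end{proof}

\begin{lemma}\label{fano}
There are constants $c_1,C_1>0$ with the following property. Let $k\ge1$, $\Gamma\ge1$ and $s>0$. Suppose that $w_1,\dots,w_M\in\cW$ satisfy $\log M\ge ns^2\ge C_1^k$ and, for $i\ne i'$,
\[
\int_{D_k^0}(w_i-w_{i'})^2\,dz\ge s^2,\qquad\|w_i-w_{i'}\|_\nu^2\le\Gamma s^2 .
\]
Then $\cR_n(\cW)\ge c_1^ks^2/\Gamma$ for fits, and hence for forecasts.
\end{lemma}

\begin{proof}
For $0<\tau\le1$, let $P_i$ be the law of
\begin{equation}\label{sub}
y_t=\tau w_i(W_t)+\varepsilon_t\Big(1+\frac1{2p}\sum_{r=1}^py_{t-r}^2\Big)^{1/2}.
\end{equation}
This model lies in $\Lambda(\cW)$, and $Ey_t^2\le\max(4,a^2)$ by induction. Use blocks of length $T=k+d+p$, with $Q$ so large that $P_i(\Omega^c)\le1/16$. Since $s\le1$, we have $n\ge C_1^k\ge2T$ when $C_1$ is large.

Call the last time of a block \emph{usable} if the whole block lies in $[-Q,Q]$. For a pair $i\neq i'$, let $X_j=(w_i-w_{i'})^2(W_t)$ if the last time $t$ of block $j$ is usable, and $X_j=0$ otherwise. The last $k+1$ letters of $W_t$ come from this block. When they are $(0,z_k,\dots,z_1)$, they determine $w_i(W_t)$ by (H1). So Lemma \ref{blocks}(ii) shows that $X_j$ has conditional mean at least $c_2^ks^2$ on calm blocks, under each of the laws, for a constant $c_2\le1$.

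Put $\kappa=Jc_2^ks^2/8$. Then $c_3^kns^2\le\kappa\le ns^2$ for a constant $c_3>0$, so $\kappa$ is as large as we please if $C_1$ is large. Keep only $M'=\lceil e^{\kappa/4}\rceil\le M$ of the hypotheses. By Lemma \ref{blocks}(iii), under each $P_i$ the following event has probability at least $15/16-M'^2e^{-\kappa}\ge7/8$: for all retained pairs,
\[
\sum_{t\text{ usable}}(w_{i'}-w_{i''})^2(W_t)\ge\kappa\qquad(i'\ne i'').
\]

Given a fit, select the hypothesis whose means are nearest to $(\hat\mu_t)$ in Euclidean distance over the usable times. At these times $h_t\le1+Q^2$. On the event above, a wrong selection therefore forces $\sum_t\Delta_t\ge c\tau^2\kappa$.

By the chain rule, Assumption 1 and Lemma \ref{density}, the Kullback--Leibler divergence between any two hypotheses is at most $C\tau^2n\Gamma s^2$. Choose $\tau^2=c\kappa/(n\Gamma s^2)\le1$, with $c$ so small that this is at most $\kappa/16$. By Fano's inequality (Tsybakov, 2009, Chapter 2), the selection is wrong with probability at least $1/2$ under some $P_i$. Under that law the risk is at least $c\tau^2\kappa/n\ge c_1^ks^2/\Gamma$.
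\end{proof}

We now build the hypotheses. As in multivariate isotonic regression (Han et al., 2019), we assign free values on an antichain. Here the functions must be monotone across words of all lengths. To achieve this, we read each turning point with its own family of relays.

Let $k=\lceil k_n\rceil$ and $m=\lceil n^{1/k}\rceil$. Label the intervals $((i-1)/(k+1),\,i/(k+1)]$, $1\le i\le k$, as $I_1,\dots,I_k$ in such a way that $I_1\times\dots\times I_k\subset D_k^0$. Consider words $(0,z_k,\dots,z_1)$ with $z_j\in I_j$.

For $j\ge2$, the union $I_1\cup\dots\cup I_{j-1}$ is an interval $(u_j,v_j]$. The interval $I_j$ adjoins it on one side, and $z_{j+1}$ lies on the other side. For $j=1$, let $u_1=v_1$ be the endpoint of $I_1$ that faces $I_2$. For $x$ in the closure of $I_j$, define
\[
S^{j,x}=\begin{cases}S_{u_j,x}&\text{if }z_j>z_{j+1},\\ S_{x,v_j}&\text{if }z_j<z_{j+1}.\end{cases}
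\]
Which case applies depends only on $j$. The letters $z_1,\dots,z_{j-1}$ lie in the buffer of this relay. Either $z_j$ lies outside the buffer and decides its state, or $z_{j+1}$ decides it in the opposite direction. In both cases $S^{j,x}=1\{z_j>x\}$ on $I_1\times\dots\times I_k$.

Divide $I_j$ into $m$ parts of length $\theta=1/\{(k+1)m\}$ by points $x_{j,0}<\dots<x_{j,m}$. For an arbitrary word $W$, let $\mathbf S(W)$ be the vector of the $k(m+1)$ relays $S^{j,x_{j,l}}(W)$, and let $|\mathbf S|$ be its number of ones. For $i\in\{1,\dots,m\}^k$, the vector $\mathbf S$ takes a constant value $\mathbf s^i$ on the cube $\prod_j(x_{j,i_j-1},x_{j,i_j}]$. These values are distinct, and $|\mathbf s^i|=\sum_ji_j$.

This sum takes at most $km$ values. So there is a set $\cA$ of at least $m^{k-1}/k$ indices with a common sum $N$. For $\omega\in\{0,1\}^{\cA}$, put
\[
w_\omega=1\{|\mathbf S|>N\}+\sum_{i\in\cA}\omega_i\,1\{\mathbf S=\mathbf s^i\}.
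\]
This is a nondecreasing function of $\mathbf S$, so $w_\omega\in\cM$.

We also need to control $w_\omega$ outside the cubes. If $\mathbf S(z)=\mathbf s^i$, then for each $j$ the relays at $x_{j,i_j-1}$ and $x_{j,i_j}$ disagree. This forces $z$ to have a letter in $(x_{j,i_j-1},x_{j,i_j}]$. These $k$ intervals are disjoint subsets of $(0,1)$. By symmetry in the coordinates, the points of $D_{k'}^\sigma$ with a coordinate in each of them have volume at most $\theta^k/(k'-k)!$ for $k'\ge k$, and there are none for $k'<k$. Hence
\[
\nu\{\mathbf S=\mathbf s^i\}\le2e^{C_0}C_0^{k+1}\theta^k .
\]

By the Varshamov--Gilbert bound, there are $M\ge e^{|\cA|/8}$ vectors $\omega$ at mutual Hamming distance at least $|\cA|/4$. The corresponding $w_\omega$ satisfy the two distance conditions of Lemma \ref{fano}, with $s^2=|\cA|\theta^k/4$ and $\Gamma=8e^{C_0}C_0^{k+1}$. Since $n\theta^k\le(k+1)^{-k}\le1/2$, we have $ns^2\le\log M$. Moreover,
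\[
s^2\ge\frac1{4km(k+1)^k}\ge\exp(-k\log k-L/k-Ck)\ge\exp(-\psi_n-Ck_n).
\]
In particular $ns^2\ge C_1^k$. Lemma \ref{fano} gives $\cR_n(\cM)\ge\exp(-\psi_n-Ck_n)$. \qed

\subsection{Proof of Theorem 3}
Put $H_\gamma(\delta)=\delta^{-1}\{\log(1/\delta)\}^\gamma$. We use the following result of Blei et al.\ (2007). For small $\delta$, the logarithm of the $\delta$-covering number in $L^2([0,1]^r)$ of the probability distribution functions on $[0,1]^r$ is $O\{H_{r-1/2}(\delta)\}$. Its exact order is $H_{3/2}(\delta)$ for $r=2$ and $H_0(\delta)$ for $r=1$.

\medskip\noindent\emph{Upper bounds.} For a reduced word, let $\underline z_j$ and $\overline z_j$ be the minimum and maximum of $z_1,\dots,z_j$, with $\underline z_0=1$ and $\overline z_0=0$. Splitting according to the last letter outside $(u,v]$ gives
\begin{equation}\label{relay}
S_{u,v}(z)=\sum_{j=1}^{k+1}1\{u<\underline z_{j-1}\}\big(1\{v<\overline z_j\}-1\{v<\overline z_{j-1}\}\big).
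\end{equation}
On $D_k^\sigma$, each $\underline z_j$ and $\overline z_j$ is a fixed coordinate or a constant $0$ or $1$. Thus on $D_k^\sigma$ a member of $\cP_q$ is a signed sum of at most $(2k+2)^q$ values of
\[
F(s_1,t_1,\dots,s_q,t_q)=\Pi\{u_i<s_i,\ v_i<t_i\text{ for all }i\}.
\]
The arguments are coordinates or constants, in a pattern that does not depend on $\Pi$.

Identifying arguments, or setting some of them to $0$ or $1$, turns $F$ into the constant $0$ or $1$ or, almost everywhere, into a distribution function of at most $2q$ variables. The number of these derived functions $F_\iota$ depends only on $q$. Integrating out the unused coordinates of $D_k^\sigma$, which are ordered, gives a factor at most $1/\{(k-2q)_+\}!$. Hence, for $w,w'\in\cP_q$,
\[
\|w-w'\|_\nu^2\le\sum_{k\ge0}\frac{2C_0^{k+1}(2k+2)^{2q}}{\{(k-2q)_+\}!}\ \max_\iota\|F_\iota-F'_\iota\|_{L^2}^2 .
\]
The series converges. So the entropy of $\cP_q$ in $L^2(\nu)$ is at most $CH_\gamma(\delta)$ with $\gamma=2q-1/2$. The same holds for $\cT$ with $\gamma=0$, because under $\nu$ the last letter has two atoms and a bounded density.

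Discretizing the constants $\beta_0,\beta_1$ gives a $C\delta$-net $G$ of $\Lambda(\cW)$ with $\log|G|\le CH_\gamma(\delta)$. Apply Lemma \ref{weights} with the uniform prior and $\delta^2=n^{-2/3}(\log n)^{2\gamma/3}$.

\medskip\noindent\emph{Lower bounds.} Take $(k,\gamma)=(1,0)$ for $\cT$ and $(k,\gamma)=(2,3/2)$ for $\cP_1$. On $D_1^0$, the class $\cT$ contains all distribution functions. On $D_2^0=\{z_1<z_2\}$, formula \eqref{relay} gives $w=\Pi\{u<z_1,v<z_2\}$ for $w\in\cP_1$. So $\cP_1$ contains, almost everywhere, all distribution functions on $[0,1/3]\times[1/3,2/3]$.

In each case the class therefore has at least $\exp\{c_4H_\gamma(s)\}$ members that are $s$-separated in $L^2(D_k^0)$, for a constant $c_4>0$ and all small $s$. By the entropy bound above, it is covered by at most $\exp\{c_4H_\gamma(s)/2\}$ balls of radius $C_4s$ in $L^2(\nu)$, if $C_4$ is large. One ball contains at least $\exp\{c_4H_\gamma(s)/2\}$ of the separated members. Choose $s$ so that $ns^2=c_4H_\gamma(s)/2$, and apply Lemma \ref{fano} with $\Gamma=4C_4^2$. Since $s^2\asymp n^{-2/3}(\log n)^{2\gamma/3}$, the lower bounds follow. \qed

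\subsection{Proof of Theorem 4}
\emph{Step 1: reduction to integrals.} Let $V_t$ be the vector of all monomials of degree at most two, including $1$, in the lags $y_{t-i}$ with $1\le i\le p$ and $i\ne d$. Suppose that $W_t$ ends in $(\sigma,x)$, where $\sigma\in\{0,1\}$ and $0<x<1$. By (H1),
\[
E(y_t^r\mid\cF_{t-1})=\vartheta_r^\sigma(x)'V_t\qquad(r=1,2).
\]
The entries of $\vartheta_r^\sigma(x)$ are polynomials in $\lambda(\sigma,x)$ and $y=a+(b-a)x$. They are uniformly bounded and have uniformly bounded variation in $x$. Put
\[
A^*=\max_{r,e}\Big|\int_0^1e'\{\vartheta_r^1(x)-\vartheta_r^0(x)\}\,dx\Big|,
\]
where $e$ runs over the coordinate vectors. Clearly $A^*\le CA(\lambda)$.

For the reverse bound, read $\phi_d=\alpha_d=0$ if $d>p$. The entries of $\vartheta_1^\sigma$ include $\phi_0+\phi_dy$ and the $\phi_i$ with $i\ne0,d$. For each coefficient $g$, the difference $g(1,x)-g(0,x)$ has constant sign. So Assumption 3(ii) gives $A(\phi_i)\le A^*$ for all $i$. The entries of $\vartheta_2^\sigma$ include $\alpha_0+\alpha_dy^2+(\phi_0+\phi_dy)^2$ and the $\alpha_i+\phi_i^2$ with $i\ne0,d$. Hence $A(\alpha_i)\le A^*+CA(\phi_i)$.

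Thus $A^*\asymp A(\lambda)$. It suffices to estimate each $\int_0^1e'\vartheta_r^\sigma$ uniformly at rate $n^{-1/2}$.

\medskip\noindent\emph{Step 2: the estimator.} Fix $r,e,\sigma$ and write $\vartheta=\vartheta_r^\sigma$. Use blocks of length $T=1+d+p$, with $Q$ so large that $P(\Omega^c)\le\epsilon/2$. Constants may now depend on $\epsilon$. Divide $(0,1)$ into $K=\lceil\sqrt n\rceil$ equal bins. Call $t$ a \emph{visit} to bin $j$ if $W_t$ ends in $(\sigma,x_t)$ with $x_t$ in that bin, and $|y_{t-i}|\le Q$ for $1\le i\le p$. At visits, $|V_t|$ is at most a constant $\bar v$.

Each bin carries a vector $\mathbf b_j$, initially $Ne$, where $N=c_5\sqrt n$ and $c_5$ is chosen below. At a visit, choose $\gamma_t\in\{-1,0,1\}$ to minimize $|\mathbf b_j-\gamma_tV_t|$, and replace $\mathbf b_j$ by $\mathbf b_j-\gamma_tV_t$. At other times put $\gamma_t=0$. The weights $\gamma_t$ are $\cF_{t-1}$-measurable, and $|\mathbf b_j|$ never increases. The estimator is $(NK)^{-1}\sum_t\gamma_ty_t^r$.

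Let $\bar\vartheta_j$ be the average of $\vartheta$ over bin $j$, and let $j(t)$ be the bin visited at time $t$. With the final values of the $\mathbf b_j$,
\begin{equation}\label{error}
\sum_t\gamma_ty_t^r-NK\int_0^1e'\vartheta
=\sum_t\gamma_t\{y_t^r-E(y_t^r\mid\cF_{t-1})\}
+\sum_t\gamma_t\{\vartheta(x_t)-\bar\vartheta_{j(t)}\}'V_t
-\sum_j\bar\vartheta_j'\mathbf b_j .
\end{equation}
The first sum on the right is a martingale with variance at most $Cn$. Each bin has at most $Cn/K$ visits on average, and the oscillations of $\vartheta$ over the bins have a bounded sum. So the second sum has mean absolute value at most $Cn/K\le C\sqrt n$.

\medskip\noindent\emph{Step 3: the final vectors are bounded.} For a unit vector $\mathbf u$, the function $\mathbf u'V_t$ is a nonzero polynomial in the lags. At a visit, these lags range over a fixed box with nonempty interior. By compactness of the unit sphere, the integral of $(\mathbf u'V_t)^2$ over this box is bounded below. Since the integrand is bounded, there is $c_6>0$ such that $|\mathbf u'V_t|\ge2c_6$ on a subset of volume at least $c_6$, for every $\mathbf u$. This is trivial if $V_t=1$.

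Fix a bin and a block. Let $\mathbf b$ be the vector of the bin at the start of the block. Call the block \emph{successful} if its last time $t$ is a visit to the bin and $|\mathbf b'V_t|\ge2c_6|\mathbf b|$. By Lemma \ref{blocks}(ii), a calm block is successful with conditional probability at least $c/K$.

The vector moves by at most $T\bar v$ within a block. After a successful block, its squared norm is therefore at most
\[
|\mathbf b|^2-4c_6|\mathbf b|+(2T+1)\bar v^2 .
\]
This is at most $(|\mathbf b|-c_6)^2$ once $|\mathbf b|$ exceeds a constant $C_6$.

By Lemma \ref{blocks}(iii), there is $c_7>0$ such that every bin has at least $c_7\sqrt n$ successful blocks, except on $\Omega^c$ and on an event of probability at most $Ke^{-c_7\sqrt n}$. The constants $c_6,c_7$ do not depend on $N$. Take $c_5=c_6c_7/2$. Then all the final vectors have norm at most $C_6$, and the last sum in \eqref{error} is $O(\sqrt n)$.

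\medskip\noindent\emph{Step 4: the test and the lower bound.} We have $NK\ge c_5n$, and there are finitely many triples $(r,e,\sigma)$. Hence the plug-in estimator $\hat A^*$ satisfies $P(|\hat A^*-A^*|>C_7n^{-1/2})\le\epsilon$ uniformly in $\lambda$, for a large constant $C_7$. Reject when $\hat A^*>C_7n^{-1/2}$. Step 1 now gives (i).

For (ii), compare two versions of \eqref{sub}, with intercepts $0$ and $\tau S_{1/4,3/4}$. Both satisfy Assumption 3, and their loop areas are $0$ and $\tau/2$. Their Kullback--Leibler divergence is at most $Cn\tau^2$. Take $\tau=2cn^{-1/2}$ with $c$ small. By Pinsker's inequality, the two error probabilities of any test then sum to more than $2\epsilon$. \qed

\end{document}
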